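# Minimizing Retraining Regret through Gradient Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

The retraining regret of a model on an interval-valued table is its largest suboptimality over all completions of the table. We determine how closely the least possible regret can be approached in polynomial time. For squared loss, it suffices to minimize two thirds of the midpoint objective plus one third of the worst-case objective. The resulting model has at most nine times the least possible regret under every convex penalty, and at most four times for ridge regression. No assumption is needed on the dimension, interval widths, missingness pattern or residuals. Nine is optimal unless NP = RP, even for the lasso. For every smooth convex loss under linear constraints, the optimal factor is one plus the largest Minkowski asymmetry of the gradient set of a single row. With $k$ uncertain cells per row, this factor is exactly $k+2$ for logistic loss and at most 11 for Huber loss. Certifying regret is harder than minimizing it: when the ridge Gram matrices of the completions vary by a factor $\kappa$, the best polynomial-time certification factor is $\Theta(\kappa)$ unless P = NP.

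## 1 Introduction

A practitioner who knows some training cells only up to intervals would like a model that is nearly optimal whatever their true values are. Zhen et al. (2024) call such a model *approximately certain*. If one exists and can be found, the missing measurements are unnecessary.

The difficulty is that the retrained optimum moves with the completion. Existing learners search over endpoint completions (Zhen et al., 2024, 2026). Li (2026) shows that endpoints can miss all regret, and gives valid certificates for a fixed ridge model. Those certificates search a retained subspace, with a cost bound exponential in its rank, and a small rank is justified by conditions on the residuals. We know of no polynomial-time learner with a bounded approximation factor on arbitrary interval tables.

We give such a learner and find the best possible factor. The upper bound rests on an exact identity: the gradient at any completion can be balanced by eight times an average of gradients at other completions. The lower bound hides the good models inside an explicit polytope. Both arguments extend to general convex losses, and they meet at the same geometric quantity.

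| Task | Polynomial-time factor | Hard below |
|---|---|---|
| Learn a lasso or nonnegative least-squares model | $9$ | $9$ |
| Learn a ridge model | $4$ | $4/3$ |
| Learn with a smooth convex loss $\ell$ | any factor above $1+\alpha_k(\ell)$ | $1+\alpha_k(\ell)$ |
| Learn with logistic or hinge loss | $k+2$ | $k+2$ |
| Certify the regret of a ridge model | $80\kappa$ | $\Omega(\kappa)$ |

The third and fourth rows concern linearly constrained models with a fixed number $k$ of uncertain cells per row. The other rows allow every cell to be uncertain.

## 2 Minimax Retraining Regret

Let $\mathcal X=\prod_{i=1}^nB_i$, where $B_i\subset\mathbb R^p$ is a box with center $c_i$ and vector of half-widths $s_i$. Write $C$ for the midpoint table. Fix responses $y_i$, weights $w_i>0$, a convex loss $\ell$, and a finite convex penalty $\Omega$ on a convex set $\Theta$. Define

$$
J_X(\theta)=\sum_iw_i\,\ell(x_i^\top\theta-y_i)+\Omega(\theta),
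$$

$$
H(\beta)=\sup_{X\in\mathcal X,\ \theta\in\Theta}\{J_X(\beta)-J_X(\theta)\},\qquad \mathrm{OPT}=\inf_{\beta\in\Theta}H(\beta).
$$

For classification, take $y_i=0$ and absorb the label sign into $x_i$. An uncertain response can be treated as a feature whose coefficient is fixed at $-1$.

The two standard training rules have no bounded factor in this setting.

**Proposition 2.1 (Midpoint and worst-case training both fail).** *For squared loss, the ratio $H(\beta)/\mathrm{OPT}$ can be arbitrarily large when $\beta$ minimizes $J_C$, and also when $\beta$ minimizes $\max_XJ_X$.*

*Proof.* Use one row and one feature, with $y=w=1$ and $0<\epsilon<1/2$.

First let $x\in[\epsilon-1,\epsilon+1]$ and $\Omega(\theta)=\epsilon^2\theta^2$. The midpoint fit is $1/(2\epsilon)$. Its regret at $x=\epsilon-1$ is at least $1/(16\epsilon^2)$, while $H(0)\le1$.

Next let $x\in[-\epsilon,1]$, $\Theta=[0,1]$ and $\Omega=0$. The worst-case fit is $0$, and $H(0)=1$. But $H(1)\le3\epsilon$. ∎

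## 3 A Universal Factor for Squared Loss

In this section $\ell(r)=r^2$. We mix the two failing rules:

$$
\begin{aligned}
\Psi(\beta)&=\tfrac23J_C(\beta)+\tfrac13\max_XJ_X(\beta)\\
&=\sum_iw_i\Big[\tfrac23(c_i^\top\beta-y_i)^2+\tfrac13\big(|c_i^\top\beta-y_i|+s_i^\top|\beta|\big)^2\Big]+\Omega(\beta).
\end{aligned}\tag{1}
$$

For ridge, lasso and elastic-net penalties, with or without linear constraints, minimizing $\Psi$ is a convex quadratic program in $O(n+p)$ variables. It can be solved exactly in polynomial time (Kozlov et al., 1979).

**Theorem 3.1 (Factor nine).** *Every minimizer $\hat\beta$ of $\Psi$ over $\Theta$ satisfies*

$$H(\hat\beta)\le9\,\mathrm{OPT}.$$

*If $\Theta$ is an affine subspace and $\Omega$ is quadratic, as in ridge regression, then $H(\hat\beta)\le4\,\mathrm{OPT}$. With $\Psi$ defined by the first line of (1), both bounds hold for arbitrary compact, convex, centrally symmetric row sets.*

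*Proof.* Fix $\beta\in\Theta$ and put $\theta_t=\hat\beta+t(\beta-\hat\beta)$. Let $\dot J_X$ be the right derivative of $J_X(\theta_t)$ at $t=0$. It is finite, because a penalty derivative of $-\infty$ would contradict the optimality of $\hat\beta$.

By Danskin's theorem, the right derivative of $\max_XJ_X(\theta_t)$ equals $\dot J_{X^*}$ for some table $X^*$ maximizing $J_X(\hat\beta)$. Optimality of $\hat\beta$ gives $6\dot J_C+3\dot J_{X^*}\ge0$.

Now fix any completion $X$. Each row of $X^*$ maximizes the absolute residual of $\hat\beta$. Applying Lemma 4.1 below to every row gives a random completion $X'$ with

$$\dot J_X+8\,\mathbb E\dot J_{X'}=6\dot J_C+3\dot J_{X^*}\ge0.\tag{2}$$

The penalty appears nine times on each side of the equality. By convexity,

$$
J_X(\hat\beta)-J_X(\beta)\le-\dot J_X\le8\,\mathbb E\dot J_{X'}\le8\,\mathbb E\big[J_{X'}(\beta)-J_{X'}(\hat\beta)\big]\le8H(\beta).
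$$

Adding $J_X(\beta)-J_X(\theta)\le H(\beta)$ proves $H(\hat\beta)\le9H(\beta)$.

In the quadratic case, $\theta_t$ is a legal comparator for every real $t$. Every quadratic $f$ satisfies

$$f(1)-f(-1)=2f'(0),\qquad f(0)-f(1)=\tfrac13\big(f(1)-f(2)\big)-\tfrac23f'(0).$$

The first identity gives $\dot J_{X'}\le H(\beta)/2$, so (2) gives $-\dot J_X\le4H(\beta)$. The second then gives

$$J_X(\hat\beta)-J_X(\beta)\le\tfrac13H(\beta)+\tfrac83H(\beta)=3H(\beta).$$

Hence $H(\hat\beta)\le4H(\beta)$. ∎

Thus, if any ridge model has regret at most $\tau$, one quadratic program returns a model with regret at most $4\tau$. It needs neither $\tau$ nor a worst completion for regret.

**Theorem 3.2 (Nine is optimal).** *Fix $\rho<9$. Unless NP = RP, no polynomial-time algorithm guarantees $H(\beta)\le\rho\,\mathrm{OPT}$ for the lasso, where $\Theta=\mathbb R^p$ and $\Omega=\lambda\|\cdot\|_1$. The same holds for nonnegative least squares.*

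Section 5 proves this lower bound for linearly constrained least squares. Appendix B.3 converts the constraints into observed rows and a lasso penalty.

## 4 Exact Row Balancing

**Lemma 4.1 (Balancing identity).** *Let $B=c+Z$, where $Z=-Z$ is compact and convex. Let $r$ be an affine function, put $g(x)=r(x)x$, and let $x^*$ maximize $|r|$ on $B$. For every $x\in B$ there is a random point $x'\in B$, taking at most two values, such that*

$$g(x)+8\,\mathbb Eg(x')=6g(c)+3g(x^*).\tag{3}$$

*Proof.* Negating $r$ if necessary, assume $r(x^*)\ge0$. Put $z=x^*-c$, $r_0=r(c)$ and $b=r(x^*)-r_0$. Since $c-z\in B$, we have $r_0+b\ge|r_0-b|$, so $r_0,b\ge0$. If both vanish, then $g=0$ on $B$ and we are done.

By symmetry, $|r-r_0|\le b$ on $B$. We can therefore write $r(x)=r_0+bt$ with $\tau:=|t|\le1$, taking $t=0$ if $b=0$. Then

$$x=c+tz+e,$$

where $e\in(1+\tau)Z$ and $r$ is constant in the direction $e$. Define

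$$\nu=\sqrt{\frac{3-t^2}{8}},\qquad m=\frac{3-t}{8\nu},\qquad \xi=\frac{r_0+bt}{8(r_0m+b\nu)}.$$

We have $1/2\le\nu<1$, and hence $0<m\le1$. Let $\zeta$ be a random sign with mean $m$, and set

$$x'=c+\zeta(\nu z-\xi e).$$

Then $r(x')=r_0+\zeta\nu b$, so

$$\mathbb Eg(x')=(r_0+m\nu b)\,c+(r_0m+b\nu)(\nu z-\xi e).$$

In $g(x)+8\mathbb Eg(x')$, the coefficients of $c$, $z$ and $e$ are therefore $9r_0+3b$, $3(r_0+b)$ and $0$. This proves (3).

To see that $x'\in B$, it suffices to show $\nu+(1+\tau)|\xi|\le1$. This follows from

$$(1+\tau)(r_0+b\tau)\le8(1-\nu)(r_0m+b\nu),$$

which we check coefficient by coefficient.

- For $b$, the inequality is equivalent to $8\nu\ge3+\tau$. This holds because $\nu\ge1/2$.
- For $r_0$, it suffices that $(1+\tau)\nu\le(1-\nu)(3-\tau)$, that is, $4\nu\le3-\tau$. Squaring turns this into $3(1-\tau)^2\ge0$. ∎

## 5 Sharp Thresholds for Convex Losses

The *Minkowski asymmetry* of a compact convex set $K$ is

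$$\operatorname{asym}K=\min\{\alpha\ge0:\ \bar g-K\subseteq\alpha K\text{ for some vector }\bar g\}.$$

Such an inclusion also exists for every larger $\alpha$. Classically, $\operatorname{asym}K\le\dim K$, with equality for simplices (Grünbaum, 1963).

For a differentiable loss, define

$$\alpha_k(\ell)=\sup_{B,\beta,y}\ \operatorname{asym}\ \operatorname{conv}\{\ell'(x^\top\beta-y)\,x:x\in B\},$$

where $B$ ranges over boxes of any ambient dimension with at most $k$ nondegenerate sides. These gradients span at most $k+1$ dimensions, so $\alpha_k(\ell)\le k+1$.

Call $\ell$ *smooth* if $\ell'$ is Lipschitz and computable to any precision in polynomial time. Fix $\ell$ and $k$. An instance consists of a rational table with at most $k$ uncertain cells per row, a bounded polytope $\Theta$ given by rational inequalities, and a penalty $\lambda\|\theta\|^2$ with $\lambda\ge0$. A *$\rho$-learner* returns $\beta\in\Theta$ with

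$$H(\beta)\le\rho\,\mathrm{OPT}+\delta.$$

Its time must be polynomial in the input length, $1/\delta$, and a bound on the magnitudes of the data and of the points of $\Theta$.

**Theorem 5.1 (Asymmetry is the threshold).** *Let $\ell$ be smooth and convex. A $\rho$-learner exists for every rational $\rho\ge1+\alpha_k(\ell)$. Unless NP = RP, none exists for $1\le\rho<1+\alpha_k(\ell)$.*

**Corollary 5.2 (Regression and classification).** *Assume NP ≠ RP.*

1. *For squared loss and $k\ge2$, the threshold lies between $1+8(1-1/k)(1-2/k)$ and $9$.*
2. *For logistic loss, the threshold is exactly $k+2$. The same holds for hinge loss.*
3. *If a smooth convex loss is even and $\ell'(2r)\le\Delta\ell'(r)$ for $r\ge0$, its threshold is at most $4\Delta+3$ for every $k$. For Huber loss this bound is $11$.*

Appendix B gives the learner and proves the corollary. The lower bound uses two lemmas. Write $h_K(v)=\max_{g\in K}g^\top v$.

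**Lemma 5.3 (Dual form of asymmetry).** *For $\alpha\ge0$, we have $\operatorname{asym}K>\alpha$ if and only if there are rational vectors $v_0,\dots,v_{q-1}$ with*

$$\sum_av_a=0,\qquad\sum_ah_K(v_a)>\alpha\sum_ah_K(-v_a).\tag{4}$$

*Proof.* The inclusion $\bar g-K\subseteq\alpha K$ is equivalent to

$$\bar g^\top v\ge h_K(v)-\alpha h_K(-v)\quad\text{for all rational }v.$$

Summing these inequalities over the $v_a$ would contradict (4).

Conversely, suppose the system has no solution. The inequalities for signed coordinate vectors confine $\bar g$ to a compact set, so a finite subsystem has no solution. Farkas' lemma gives nonnegative multipliers that yield (4) once absorbed into the vectors. They can be chosen rational, since they range over a rational cone and the inequality is strict. ∎

We use the smooth and strong PCPs of Paradise (2020), which establish Hypothesis 1 of Friggstad et al. (2019). The statement is as follows.

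> There are constants $Q$ and $\gamma>0$ such that every NP language has a randomized polynomial-time reduction to CNF formulas with at most $Q$ variables per clause and at most $Q$ clauses per variable. A no-instance always yields a *far* formula: every assignment violates at least a $\gamma$ fraction of the clauses. With inverse-polynomial probability, a yes-instance yields a *stable* formula: it has a unique solution $\sigma^*$, and an assignment at relative Hamming distance $t$ from $\sigma^*$ violates at least a $\gamma t$ fraction of the clauses.

Hence distinguishing stable from far formulas in polynomial time implies NP = RP.

**Lemma 5.4 (Hidden segments).** *Fix $0<\varepsilon<1$ and rational vectors $v_0,\dots,v_{q-1}\in[-1,1]^d$ with sum zero. From a formula as above, one can construct in polynomial time a bounded polytope containing the origin. Its coordinates are auxiliary variables and blocks $u_b\in[-1,1]^d$. The blocks carry probability weights and are partitioned into levels. Let $P$ be the projection onto the blocks, and put $\|u\|=\mathbb E_b\|u_b\|_\infty$.*

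1. *If the formula is far, then $\|u\|\le\varepsilon$ for all $u\in P$.*
2. *If it is stable, there is $u^*\in P$ whose blocks on each level are equidistributed over $v_0,\dots,v_{q-1}$. Every $u\in P$ is within $\varepsilon$ of a point obtained by multiplying each level of $u^*$ by its own scalar in $[0,1]$.*

The proof is in Appendix A.

*Proof of the lower bound in Theorem 5.1.* Choose $B\subset\mathbb R^d$, $\beta_0$ and $y$ whose gradient hull $K$ has asymmetry greater than $\rho-1$. Take vectors from Lemma 5.3, scaled into $[-1,1]^d$, and put

$$A_\pm=\frac1q\sum_ah_K(\pm v_a).$$

Then $A_+>(\rho-1)A_-$, and $A_-\ge0$ by sublinearity. By continuity we may assume that $B$, $\beta_0$ and $y$ are rational.

Apply Lemma 5.4 with a small rational $\varepsilon$. Let $\Theta$ be the image of its polytope under $\theta_b=\beta_0-\varepsilon u_b$, keeping the auxiliary coordinates. Take $\lambda=0$. For each block $b$, create a row with response $y$ and the weight of $b$. The row ranges over $B$ in the columns of that block and is zero elsewhere.

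Rows vary independently and their weights sum to one. Taylor expansion therefore gives

$$\max_X\{J_X(\theta)-J_X(\theta')\}=\varepsilon\,\mathbb E_bh_K(u'_b-u_b)+O(\varepsilon^2).\tag{5}$$

Implied constants depend only on $\ell$, $B$, $\beta_0$ and $y$. The function $h_K$ is Lipschitz with such a constant.

Suppose the formula is stable, and put $\tau=A_+/(A_++A_-)$. Consider the model $\tau u^*$. A comparator level $au^*$ contributes $(a-\tau)A_+$ to the expectation in (5) if $a\ge\tau$, and $(\tau-a)A_-$ otherwise. Lemma 5.4 therefore gives

$$\mathrm{OPT}\le\varepsilon\,\frac{A_+A_-}{A_++A_-}+O(\varepsilon^2).\tag{6}$$

On the other hand, comparison with $u^*$ shows that

$$H(\theta)\ge\varepsilon A_+-O(\varepsilon^2)\qquad\text{whenever }\|u\|\le2\varepsilon.\tag{7}$$

Since $\rho A_-<A_++A_-$, we can fix $\varepsilon$ so small that a $\rho$-learner run with $\delta=\varepsilon^2$ must return a model with $\|u\|>2\varepsilon$. For a far formula, $\Theta$ contains no such model. The learner thus distinguishes the two cases. ∎

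## 6 Polynomial-Time Certificates and Complexity

Theorem 3.1 finds a good model without evaluating its regret. We now determine how accurately regret can be evaluated for ridge regression. Put $M_X=\lambda I+\sum_iw_ix_ix_i^\top$, and suppose we are given $G_0\succ0$ with

$$G_0\preceq M_X\preceq\kappa G_0\qquad\text{for all }X\in\mathcal X.\tag{8}$$

For example, $G_0$ can be the ridge Gram matrix of the fully observed rows, the anchor used by Li (2026).

**Theorem 6.1 (Certification has factor $\Theta(\kappa)$).** *Under (8), a randomized polynomial-time algorithm returns, for any $\beta$, a valid interval $L\le H(\beta)\le U$ and a completion with regret $L$. With high probability, $U\le80\kappa L$.*

*Conversely, there is $c>0$ such that, for every sufficiently large $\kappa$, approximating either $H(0)$ or $\mathrm{OPT}$ within a factor $c\kappa$ is NP-hard. This holds with at most one uncertain cell per row.*

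The algorithm solves one semidefinite program and does not need to know $\kappa$. Without a bound on $\kappa$, the value OPT has no constant-factor approximation unless P = NP, although a model within a factor four of it is easy to find. Some constant loss in learning is unavoidable.

**Proposition 6.2 (No approximation scheme for ridge).** *Unless P = NP, no polynomial-time algorithm for unconstrained ridge regression guarantees $H(\beta)\le\rho\,\mathrm{OPT}$ for a fixed $\rho<4/3$.*

Appendix C proves both statements.

## 7 Related Work and Scope

Zhen et al. (2024, 2026) pose the problem of learning approximately certain models. Li (2026) certifies a given ridge model to additive precision and gives an exact row oracle. That search can tighten the interval of Theorem 6.1 on particular instances. ZORRO encloses all possible ridge optima (Zhu et al., 2024). Vanli et al. (2013) minimize a first-order approximation of regret under norm-bounded perturbations. Exact interval computations of related kinds are known to be NP-hard (Poljak and Rohn, 1993; Hladík and Černý, 2017).

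The closest guarantee is the factor two of the midpoint rule for objectives that are linear in the uncertain data (Kasperski and Zieliński, 2006; Conde, 2012). It rests on reflecting a scenario through the center. Lemma 4.1 replaces this reflection for squared loss. Mixing a nominal criterion with a worst-case one goes back to Hodges and Lehmann (1952). Bertsimas et al. (2011) use the symmetry of uncertainty sets to bound adaptivity gaps.

The exact threshold for unconstrained ridge remains open between $4/3$ and $4$. The general-loss learner takes time exponential in $k$, and its matching lower bound uses linear constraints. The lasso lower bound uses large weights of polynomial bit length. All guarantees concern the training objective, and we report no experiments.

## Appendix A. Hidden Segments (Lemma 5.4)

We use a Sherali–Adams polytope and the conditioning argument of Barak et al. (2011) and Brandão and Harrow (2013). Blocks record sums of many bits modulo $q$. At all but one of several scales, such a sum is either almost correct or almost uniform.

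**Construction.** Let the formula have $N$ variables, each occurring in some clause. It then has at least $N/Q$ clauses. Put $C_1=1+Q^2/\gamma$. Choose integers $F\ge2$, $m$ and $R$, independent of the formula, with

$$q\exp\Big(-\frac{2F\varepsilon}{3C_1q^2}\Big)\le\frac\varepsilon3,\qquad m\ge\frac3\varepsilon,\qquad R\ge\frac{18F^m}{\varepsilon^2}.$$

Set $t_l=F^l$, $t=t_m$ and $T=(R+1)t+Q$.

The auxiliary variables are nonnegative measures $\mu_S$ on $\{0,1\}^S$, one for each set $S$ of at most $T$ variables. We require that they agree under marginalization, have common mass at most one, and vanish on assignments that violate a clause contained in $S$.

For $1\le l\le m$, the blocks of level $l$ are indexed by $b=(i_1,\dots,i_{t_l},a)\in[N]^{t_l}\times\mathbb Z_q$. Each level has weight $1/m$, spread uniformly over its blocks. Impose the linear equations

$$u_b=\int v_{(a+\sigma_{i_1}+\dots+\sigma_{i_{t_l}})\bmod q}\ d\mu_{\{i_1,\dots,i_{t_l}\}}(\sigma).\tag{9}$$

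This polytope has polynomial size and contains the origin.

For a stable formula, the point masses at $\sigma^*$ define $u^*$. The shift $a$ makes its blocks equidistributed on each level. Let $\mathcal S$ be the set of levelwise scalings of $u^*$ by scalars in $[0,1]$. For a far formula, let $\mathcal S=\{0\}$.

We must show that every $u\in P$ is within $\varepsilon$ of $\mathcal S$. Since $\mathcal S$ is convex and contains zero, we may assume that the common mass is one.

**Step 1: conditioning makes the bits nearly independent.** For independent uniform indices $i_1,i_2,\dots$, let $e_j$ be the expected conditional entropy, in nats, of $\sigma_{i_{j+1}}$ given $\sigma_{i_1},\dots,\sigma_{i_j}$. For $j\le Rt$, these numbers lie in $[0,1]$ and are nonincreasing. Hence some $j\le(R-1)t$ has $e_j-e_{j+t}\le1/R$.

Let $\xi$ record $j$ random indices and their values, sampled from $\mu$. Conditioning on $\xi$ gives consistent local distributions on sets of size at most $T-j$. They satisfy the clauses and average to $\mu$.

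Draw $t$ further uniform indices. By the chain rule, the expected relative entropy between the conditional joint law of their bits and the product of its marginals is

$$te_j-\sum_{r=0}^{t-1}e_{j+r}\le t/R.$$

Define $u^\xi$ as in (9), but draw the bits of each tuple independently from their conditional marginals. Repeated indices receive independent copies. Pinsker's and Jensen's inequalities, with marginalization for shorter tuples, give

$$\|u-\mathbb E_\xi u^\xi\|\le\sqrt{2t/R}\le\varepsilon/3.$$

By convexity of $\mathcal S$, it remains to show that each $u^\xi$ is within $2\varepsilon/3$ of $\mathcal S$.

**Step 2: low noise forces the true solution.** Fix $\xi$ and put

$$p_i=\Pr(\sigma_i=1\mid\xi),\qquad \eta_i=\min(p_i,1-p_i),\qquad \eta=\mathbb E_i\eta_i.$$

Round each $p_i$ to a nearest bit. If the rounded assignment violates a clause, the local distribution on that clause differs from it with probability one. The $\eta_i$ in that clause therefore sum to at least one. So at most $QN\eta$ clauses are violated, a fraction of at most $Q^2\eta$.

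For a far formula, this gives $C_1\eta\ge1$. For a stable formula, it gives $\mathbb E_i|p_i-\sigma_i^*|\le C_1\eta$.

**Step 3: at most one level is intermediate.** Let $\|\cdot\|_l$ be the average block norm on level $l$. For a stable formula, a union bound gives

$$\|u^\xi-u^*\|_l\le2t_lC_1\eta.\tag{10}$$

For either kind of formula, expand $v_a=\sum_{f=1}^{q-1}\hat v_f\omega^{fa}$ with $\omega=e^{2\pi\mathrm i/q}$. There is no constant term because $\sum_av_a=0$, and $\|\hat v_f\|_\infty\le1$. For $1\le f<q$,

$$|1-p_i+p_i\omega^f|^2=1-4p_i(1-p_i)\sin^2(\pi f/q)\le1-8\eta_i/q^2.$$

Each modulus is thus at most $1-4\eta_i/q^2$. Averaging the product over independent indices gives

$$\|u^\xi\|_l\le q\exp(-4t_l\eta/q^2).\tag{11}$$

Let $l_0$ be the first level with $2t_lC_1\eta>\varepsilon/3$, or $m+1$ if there is none. For a far formula, $l_0=1$.

- Levels below $l_0$ are within $\varepsilon/3$ of $u^*$, by (10).
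- Levels above $l_0$ have $t_l\eta>F\varepsilon/(6C_1)$. They are within $\varepsilon/3$ of zero, by (11) and the choice of $F$.
- Level $l_0$ has norm at most one and weight at most $\varepsilon/3$.

Thus $u^\xi$ is within $2\varepsilon/3$ of $\mathcal S$. ∎

## Appendix B. General Losses and the Lasso

### B.1 The learner in Theorem 5.1

Put $\alpha=\rho-1$. At a model $\beta$, evaluate the weighted gradient of row $i$ on a fine grid in its uncertain cells. This gives a finite rational set $F_i$ within $\ell_\infty$ Hausdorff distance $\eta$ of the row's gradient set. For fixed $k$, its size is polynomial in $1/\eta$ and the instance parameters.

Since $\alpha\ge\alpha_k(\ell)$, there is a vector $\bar g_i$ such that $\bar g_i-g$ is within $\rho\eta$ of $\alpha\operatorname{conv}F_i$ for every $g\in F_i$. A linear program finds one. Let $\bar g(\beta)$ be $\sum_i\bar g_i+2\rho\lambda\beta$, rounded to multiples of $\eta$.

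For every completion $X$, there is then a random completion $X'$ with

$$\|\nabla J_X(\beta)+\alpha\,\mathbb E\nabla J_{X'}(\beta)-\bar g(\beta)\|_\infty\le(2n\rho+1)\eta.$$

Choose $\eta$ so that this error, multiplied by the $\ell_1$ diameter of $\Theta$, is at most $\delta/2$. Convexity of $J_X+\alpha\mathbb EJ_{X'}$ gives, for all $X$ and all $\beta'\in\Theta$,

$$J_X(\beta)-J_X(\beta')\le\alpha H(\beta')+\bar g(\beta)^\top(\beta-\beta')+\delta/2.\tag{12}$$

Run online gradient descent with lazy projection (Zinkevich, 2003) on the vectors $\bar g(\beta_t)$. For any sequence of vectors of norm at most $V$, its average regret after $T$ steps is $O(V\operatorname{diam}\Theta/\sqrt T)$. Here $V$ is polynomially bounded, so polynomially many steps give

$$\frac1T\sum_t\bar g(\beta_t)^\top(\beta_t-\beta')\le\delta/2\qquad\text{for all }\beta'\in\Theta.$$

Let $\bar\beta$ be the average iterate. Averaging (12) gives $J_X(\bar\beta)-J_X(\beta')\le\alpha H(\beta')+\delta$. Hence $H(\bar\beta)\le\rho H(\beta')+\delta$. ∎

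### B.2 Particular losses (Corollary 5.2)

**Squared loss.** Lemma 4.1 gives $\alpha_k\le8$. For the lower bound, take $B=[-1,1]^k$, $y=0$, $\beta_0=\mathbf 1/k$ and $v_j=\mathbf 1/k-e_j$. These vectors sum to zero. With $\bar x$ the mean coordinate of $x$,

$$h_K(v_j)=2\max_x\bar x(\bar x-x_j)\ge4(1-1/k)(1-2/k),$$

$$h_K(-v_j)=2\max_x\bar x(x_j-\bar x)\le1/2.$$

The first bound sets $x_j=-1$ and all other coordinates to $1$. The second uses $t(x_j-t)\le1/4$. Lemma 5.3 gives $\alpha_k\ge8(1-1/k)(1-2/k)$.

**Logistic loss.** Let $\ell(r)=\log(1+e^{-r})$, $B=\{1\}\times[0,2]^k$, $y=0$ and $\beta_0=t(-1,1,\dots,1)$. Write $x=(1,z)$. The derivative $\ell'$ lies in $[-1,0]$. As $t\to\infty$, it tends to $-1$ where $\sum_jz_j<1$ and to $0$ where $\sum_jz_j>1$, uniformly away from the boundary. The gradient hulls therefore converge to the $(k+1)$-dimensional simplex

$$K_\infty=-\operatorname{conv}\{0,(1,0),(1,e_1),\dots,(1,e_k)\}.$$

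Its asymmetry is $k+1$. The strict inequality in (4) survives small perturbations of $K$, so $\alpha_k=k+1$.

**Hinge loss.** Let $\ell(r)=(1-r)_+$. Use the same box with $\beta_0=(0,1,\dots,1)$. The difference quotients of $\ell$ arising in (5) lie in $[-1,0]$. They equal $-1$ when $\sum_jz_j\le1-O(\varepsilon)$ and $0$ when $\sum_jz_j\ge1+O(\varepsilon)$. So (5) holds with $K=K_\infty$, and the lower bound follows as before.

For the upper bound, approximate the hinge uniformly within $\eta$ by a convex loss with $O(1/\eta)$-Lipschitz derivative. Then apply Appendix B.1 with $\alpha=k+1$. Its running time is polynomial in this Lipschitz constant.

**Even doubling losses.** Since $\ell'$ is odd, we may use the sign convention and the decomposition $x=c+tz+e$ from Lemma 4.1, with $e\in2Z$. Put $g(x)=\ell'(r(x))x$, and let $K$ be the gradient hull. Then

$$g(x)=g(c+tz)+\ell'(r(x))\,e.$$

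The set $K_0=\operatorname{conv}\{g(c+tz):|t|\le1\}\subseteq K$ has dimension at most two. Hence $\bar g_0-K_0\subseteq2K_0$ for some $\bar g_0$.

Put $x^\circ=c+z/2$ and $\phi=\ell'(r_0+b/2)$. Doubling gives $|\ell'(r(x))|\le\Delta\phi$. If $\phi=0$, all gradients vanish. Otherwise, the point

$$x'=x^\circ-\frac{\ell'(r(x))}{4\Delta\phi}\,e$$

lies in $c+\frac12Z+\frac12Z=B$ and has the same residual as $x^\circ$. Therefore

$$\bar g_0+4\Delta g(x^\circ)-g(x)=\big[\bar g_0-g(c+tz)\big]+4\Delta g(x')\in(4\Delta+2)K.$$

This proves $\alpha_k\le4\Delta+2$. Huber loss has $\Delta=2$. ∎

### B.3 Removing the polytope (Theorem 3.2)

Choose $k$ with $1+8(1-1/k)(1-2/k)>\rho$. Use the squared-loss example of Appendix B.2 in the reduction of Section 5, with $\varepsilon\le1/k$. All coordinates of points of $\Theta$ are then nonnegative.

After adding slack coordinates with zero columns, we have

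$$\Theta=\{\theta\ge0:E\theta=f\}.$$

With one more slack coordinate, we may assume that one equation is $\mathbf 1^\top\theta=f_0$.

Drop the constraints and add the penalty $W\|\theta\|_1$. Add the observed row $W(\mathbf 1^\top\theta-f_0-\frac12)^2$, and the observed row $W(E_j\theta-f_j)^2$ for every other equation. Up to a constant, the new terms sum to $W\Pi(\theta)$, where

$$\Pi(\theta)=\|E\theta-f\|^2+2\sum_j\max(-\theta_j,0).$$

The loss of the uncertain rows is nonnegative everywhere and at most a constant $C_0$ on $\Theta$. Hence the lasso instance has $\mathrm{OPT}\le C_0$. Every retrained optimum, and every model with regret at most $9\,\mathrm{OPT}$, has $W\Pi\le10C_0$.

By Hoffman's (1952) bound, the distance to a nonempty rational polyhedron is at most $2^{\mathrm{poly}}$ times the largest constraint violation. So some $W$ of polynomial bit length places all these points within $\ell_\infty$ distance $\varepsilon^2$ of $\Theta$.

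Near $\Theta$, the loss of the uncertain rows is $O(1)$-Lipschitz in this norm. Also, $\Pi$ is nonnegative and vanishes on $\Theta$. Thus (6) remains valid, and (7) remains valid for the algorithm's output.

For a stable formula, the output must have $\|u\|>2\varepsilon$. For a far formula, its proximity to $\Theta$ gives $\|u\|\le2\varepsilon$. This distinguishes the two cases.

For nonnegative least squares, keep $\theta\ge0$ and use $\Pi=\|E\theta-f\|^2$. ∎

## Appendix C. Ridge Certificates and Lower Bounds

### C.1 The certificate in Theorem 6.1

Put $g_X=\lambda\beta+\sum_iw_i(x_i^\top\beta-y_i)x_i$. The regret at $X$ is $g_X^\top M_X^{-1}g_X$. We approximate $\mathcal N(v)=\max_X|g_X^\top v|$ by an explicit $\ell_1$ norm.

Consider one row, with center $c$, half-widths $s$ and $r_0=c^\top\beta-y$. Its unweighted contribution to $g_X^\top v$ at $x=c+z$ is

$$f(z)=r_0c^\top v+z^\top(\beta\,c^\top v+r_0v)+(\beta^\top z)(v^\top z).$$

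The odd term has maximum $A=s^\top|\beta\,c^\top v+r_0v|$. The last term has absolute value at most $ab$, where $a=s^\top|v|$ and $b=s^\top|\beta|$.

Let $\omega=\max f-\min f$. Comparing $f(z)$ with $f(-z)$ shows that $2A\le\omega$. Averaging them shows that the range of the last term is at most $\omega$.

We claim that this range is at least $2ab/5$. Assume $ab>0$. The image of the box under $z\mapsto(\beta^\top z/b,\,v^\top z/a)$ is convex and symmetric. It contains points $(1,\eta)$ and $(\xi,1)$ with $|\xi|,|\eta|\le1$.

The coordinate products at these two points differ by $|\xi-\eta|\ge-2\xi\eta$. At their half-sum and half-difference, the products differ by $(1+\xi\eta)/2$. Averaging these two lower bounds with weights $1/5$ and $4/5$ proves the claim. Thus $A+ab\le3\omega$.

There is an explicit matrix $V$ of polynomial size with

$$\|Vv\|_1=|g_C^\top v|+\sum_iw_i(A_i+a_ib_i).$$

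Rows vary independently, so $\sum_iw_i\omega_i\le2\mathcal N(v)$. Hence

$$\mathcal N(v)\le\|Vv\|_1\le7\mathcal N(v).$$

By (8),

$$H(\beta)\le\max_{v^\top G_0v\le1}\|Vv\|_1^2=\max_{\sigma_j=\pm1}\sigma^\top VG_0^{-1}V^\top\sigma.$$

For a positive semidefinite form, hyperplane rounding achieves in expectation at least $2/\pi$ of the value of the semidefinite relaxation (Nesterov, 1998). A nearly optimal dual solution thus gives a valid upper bound $U$. Repeated rounding gives, with high probability, a sign vector $\sigma$ of value at least $U/1.6$. If $V=0$, return $[0,0]$.

Normalize $v\propto G_0^{-1}V^\top\sigma$ so that $v^\top G_0v=1$. Then $\|Vv\|_1^2\ge U/1.6$. Each $f$ is a difference of two squared affine functions, so the planar row oracle of Li (2026, Section 4) optimizes it exactly over its box in polynomial time. This gives a table $X$ attaining $\mathcal N(v)$. Its regret satisfies

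$$L\ge\frac{(g_X^\top v)^2}{v^\top M_Xv}\ge\frac{U}{1.6\cdot49\,\kappa}\ge\frac U{80\kappa}.\qquad∎$$

### C.2 Hardness of certification

Consider 3-CNF formulas with $N$ variables and $M=5N/3$ clauses, in which each clause has three distinct variables and each variable occurs five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\gamma$ fraction of the clauses (Feige, 1998).

For $z\in\mathbb R^N$ and a clause $c$, let $z_c$ be the signed sum of its three literals. Define

$$\Lambda(h,z)=\frac1N\sum_j\big[(h-\xi_jz_j)^2+(z_j-\xi_j'h)^2\big]+\frac1M\sum_c(z_c-\xi_ch)^2,$$

where $\xi_j,\xi'_j\in[-1,1]$ and $\xi_c\in[-1,3]$. Each square is a row with one uncertain cell and response zero. We use four properties.

- **(a)** At the zero completion, $\Lambda\ge h^2$.
- **(b)** At every completion, $\Lambda\le22(h^2+\|z\|^2/N)$.
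- **(c)** If $\sigma\in\{\pm1\}^N$ satisfies the formula, some completion has $\Lambda(h,h\sigma)=0$ for all $h$.
- **(d)** In the unsatisfiable case, every completion has $\Lambda\ge\gamma h^2/3$.

Properties (a) and (c) are immediate, and (b) follows from Cauchy–Schwarz.

For (d), scale to $h=1$. Let $\sigma_j\in\{\pm1\}$ be nearest to $z_j$, and put $e=z-\sigma$. The first sum in $\Lambda$ is at least $\|e\|^2/N$. A clause violated by $\sigma$ has $|z_c-\xi_c|+\sum_{j\in c}|e_j|\ge2$, and hence

$$(z_c-\xi_c)^2+\sum_{j\in c}e_j^2\ge1.$$

Averaging over clauses gives $\gamma\le3\Lambda$.

Now take the ridge instance

$$J_X(h,z)=(h-1)^2+\frac{h^2+\|z\|^2}N+W\Lambda(h,z),\qquad W\ge128.$$

By (b), condition (8) holds for the observed-row anchor with $\kappa=1+22W$.

In the unsatisfiable case, (d) gives $\mathrm{OPT}\le H(0)\le1/(1+W\gamma/3)$.

In the satisfiable case, the completion in (c) has $J_X(1/2,\sigma/2)\le7/12$. A model with $h\le1/8$ has regret at least $49/64-7/12>1/6$ there. A model with $h>1/8$ has regret at least $W/64-1\ge1$ at the zero completion. Thus $H(0)\ge\mathrm{OPT}\ge1/6$.

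The gap is $\Omega(\kappa)$, which completes the proof of Theorem 6.1. ∎

### C.3 Hardness of ridge learning (Proposition 6.2)

Take two gap formulas $\Phi_\pm$ as in Appendix C.2, with forms $\Lambda_\pm(h_\pm,z_\pm)$ and $N$ variables in total. Add coordinates $t$ and $a$. For $\eta\in[-1,1]$, put

$$F_\eta=(t-\eta)^2+\tfrac12(h_+-1-\eta)^2+\tfrac12(h_--1+\eta)^2,\qquad m=t+\tfrac12(h_+-h_-).$$

By Cauchy–Schwarz, $F_0-m^2/4$ is a strictly convex quadratic. Up to a constant, it is therefore the loss of three observed rows. Add the row $\frac14(m-4\eta a)^2$, which has one uncertain cell.

At $a=1$, these four rows sum to $F_\eta$ plus a function of $\eta$ alone. That function does not affect regret, so we subtract it. Finally, add the rows $W[(a-1)^2+\Lambda_++\Lambda_-]$ and take $\lambda=1/(WN)$. Below, $o(1)$ refers to $W\to\infty$, uniformly in the formulas.

Suppose only $\Phi_+$ is satisfiable. By (d), every retrained optimum has $h_-=o(1)$ and $a=1+o(1)$. Its value is at least $\frac12(1-\eta)^2-o(1)$. By (c), suitable completions attain this value up to $o(1)$.

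The model with $t=1/2$, $a=1$ and all other coordinates zero therefore shows that

$$\mathrm{OPT}\le\max_{|\eta|\le1}\big[(\tfrac12-\eta)^2+\tfrac12(1+\eta)^2\big]+o(1)=\tfrac94+o(1).$$

By (a), a model with regret at most $3$ has $h_\pm=o(1)$, $a=1+o(1)$ and $t=O(1)$. If it also has $t\le0$, its regret at $\eta=1$, with the completion from (c), is at least $3-o(1)$.

Fix $\rho<4/3$ and a sufficiently large constant $W$. Every $\rho$-approximate model then has $t>0$. Symmetrically, it has $t<0$ when only $\Phi_-$ is satisfiable.

The sign of $t$ thus selects a satisfiable formula from any pair that contains one. As in Selman (1979), apply this selector to the gap versions of the two restrictions of a SAT instance, one variable at a time. This finds a satisfying assignment whenever one exists, so P = NP. ∎
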